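# How Much Memory Do Guessing and Ordered Tasks Partitioning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arıkan's guessing and ordered tasks partitioning require the performer to remember its place in a list, whereas memoryless guessing requires no memory. We study the range in between. A task with a known distribution on a finite set is described by one of $M$ keys and is then sought by a randomized automaton with $S$ states and no clock. For every $\rho>0$, we determine the optimal $\rho$th moment of the number of attempts up to a factor depending only on $\rho$. For a non-uniform i.i.d. source of length $n$ and a key rate below the Rényi entropy, we find exact asymptotics when $S\ll\sqrt n$ and when $S\gg\sqrt n$. In the first range, a bit of memory is worth exactly a bit of key. In the second, the ratio to the unlimited-memory optimum stalls at an explicit constant, which is $(1+\rho)^{1+\rho}$ for non-lattice sources. It falls to $1$, along a Gaussian profile, only when $\ln(MS)$ passes $n$ times the Shannon entropy of the escort measure.

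## I. Introduction

Rényi entropy measures the effort needed to find an unknown object. Let $P$ be a distribution on $m$ letters, let $\rho>0$, and put $\alpha=1/(1+\rho)$. The Rényi entropy and the escort measure of $P$ are
$$H_\alpha(P)=\frac1{1-\alpha}\ln\sum_xP(x)^\alpha,\qquad P^{(\alpha)}(x)=\frac{P(x)^\alpha}{\sum_yP(y)^\alpha}.$$
Following Massey [2], Arıkan [3] related $H_\alpha$ to the $\rho$th moment of the number of guesses. Huleihel et al. [4], [5] did so for i.i.d. guesses, which had also been considered by Boztaş [6]. Bunte and Lapidoth [7] met the same quantity when tasks are assigned to $M$ keys and a key triggers all of its tasks.

Kumar et al. [1] derived these lower bounds from one inequality. They also introduced ordered tasks partitioning, where the tasks of a key are performed in turn until the intended one is reached. All their bounds have the form $(e^{H_\alpha(P)}/\mu)^\rho$:

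| | No order to remember | An order to remember |
|---|---|---|
| One key | memoryless guessing (factorial moments), $\mu=1$ | Arıkan's guessing, $\mu=1+\ln m$ |
| $M$ keys | tasks partitioning, $\mu=M$ | ordered tasks, $\mu=M[1+\ln(m/M)]$ |

The rows differ in the number of keys. The columns differ in memory, which this framework does not count. We ask what a given amount of memory is worth, and how much is needed to pass from one column to the other. Memory is measured as by Hellman and Cover [8], by the number of states of a time-invariant randomized automaton.

The closest earlier work lies in search theory. Koopman [9] found the optimal allocation of independent search effort. Fraigniaud, Korman and Rodeh [10] showed that many non-coordinating searchers lose a factor tending to $4$ in mean search time. Korman and Rodeh [11, Th. 2] attain this factor, up to an additive constant, with a searcher that stores only the elapsed time. These works do not optimize under a bound on the number of states. Merhav's finite-state machines [12] generate the letters of each guess, with successive guesses independent. Menuhin and Naor [13] study bounded memory in a different game, that of predicting cards.

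### A. Our Contribution

Let $C(M,S)$ be the least $\rho$th moment with $M$ keys and $S$ states, and let $C_\infty$ be its value with unlimited memory. We prove the following for $\rho>0$.

- **States can be exchanged for keys (Theorem 1).** For every source, $C(M,S)$ is within a factor depending only on $\rho$ of $C_\infty+(e^{H_\alpha(P)}/MS)^\rho$. When the second term dominates, its exact coefficient is $\Gamma(1+\rho)$.
- **Further memory acts only as a clock (Theorem 2).** Beyond times of order $S$, no automaton gains appreciably over independent, time-varying guesses. A matching upper bound holds when $S$ is large and the Rényi term is negligible.
- **The worst-case ratio has a long plateau (Corollary 1).** It tends to $(1+\rho)^{1+\rho}$ whenever $\ln(m/M)\ll S\ll m/M$. For $M=\rho=1$, the factor $4$ of [10], [11] is thus reached with about $\log_2\ln m$ bits, and $o(m)$ states cannot improve it.
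- **I.i.d. sources have two thresholds (Theorem 3).** For a non-uniform source and a key rate below $H_\alpha(P)$, the ratio $C(M,S)/C_\infty$ is bounded if and only if $S=\Omega(\sqrt n)$. It tends to $1$ if and only if $(\ln(MS)-nH(P^{(\alpha)}))/\sqrt n\to\infty$, where $H$ is Shannon entropy.

Section II gives the model and a general construction, and Section III collects known results. Sections IV and V prove the one-shot theorems. Section VI treats sequences, and Section VII concludes.

## II. A General Finite-State Problem

Label the tasks $1,\dots,m$ so that their probabilities satisfy $p_1\ge\dots\ge p_m>0$, and let $X\sim P$. An *$S$-state guesser* consists of an initial state in $\{1,\dots,S\}$ and a kernel $W(k,s'\mid s)$. In state $s$, it outputs task $k$ and moves to state $s'$ with this probability. The kernel may depend arbitrarily on $P$, but not on time.

An *$(M,S)$-scheme* assigns one of $M$ keys to each task, and an $S$-state guesser to each key. The guessers' randomness is independent of $X$. Let $T(k)$ be the first time at which the guesser for the key of $k$ outputs $k$. Define
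$$C(M,S):=\inf\mathbb E[T(X)^\rho],$$
where the infimum is over all $(M,S)$-schemes. Also put
$$N:=\lceil X/M\rceil,\qquad C_\infty:=\mathbb E[N^\rho]\ge1,\qquad R:=\Big(\frac{e^{H_\alpha(P)}}{MS}\Big)^\rho .$$
By time $t$, the $M$ guessers together output at most $M\lfloor t\rfloor$ tasks. Hence
$$\mathbb P(T(X)>t)\ge\mathbb P(N>t),\tag{1}$$
and $C(M,S)\ge C_\infty$.

Constants denoted by $K$ never depend on $P$, $M$ or $S$, and may change from line to line. For each $\varepsilon>0$ there is $K=K(\rho,\varepsilon)$ such that
$$(x+y)^\rho\le(1+\varepsilon)x^\rho+Ky^\rho\qquad(x,y\ge0).\tag{2}$$
If $E$ is a standard exponential variable, then $G_q=\lceil E/(-\ln(1-q))\rceil$ is geometric with mean $1/q$ (take $G_1=1$), and
$$(1/q-1)E\le G_q\le1+E/q.\tag{3}$$

### A. A General Framework for Upper Bounds

All our schemes give task $k$ the key $k\bmod M$. It then suffices to guess the index $N$, whose probabilities $\pi_j=\mathbb P(N=j)$ are non-increasing. Put $Z=\sum_j\pi_j^\alpha$. For $j\ge2$, we have $\pi_j\le Mp_k$ for each of the $M$ tasks $k$ of index $j-1$. Therefore $Z\le1+M^{\alpha-1}\sum_kp_k^\alpha$, and (2) gives
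$$R_0:=Z^{1+\rho}S^{-\rho}\le(1+\varepsilon)R+KS^{-\rho}.\tag{4}$$
For a guesser of indices, $T(j)$ denotes the first time it outputs $j$.

Fix an integer $\sigma\ge1$, a number $\theta\in(0,1/2]$, and $B\ge2+\ln(2/\theta)$. Define
$$\psi_0(j)=\frac{Z}{\sigma\pi_j^\alpha},\qquad\psi(j)=\max\{\psi_0(j),Bj\}.$$
Call $1/\psi(j)$ the *weight* of $j$. The function $\psi$ is non-decreasing, and the total weight is at most $\sigma$. For $a>0$ and $L\ge1$,
$$\sum_{j:\,a\le\psi(j)\le La}\frac1{\psi(j)}\le\int_0^{La/B}\frac{dv}{\max\{a,Bv\}}=\frac{1+\ln L}{B}.\tag{5}$$

Place $j$ in the group numbered $g(j)=\lceil\sum_{i\le j}1/\psi(i)\rceil$. There are at most $\sigma$ groups. Each has weight at most $1+1/B$, and each except the last has weight at least $1-1/B$.

Let $\tau_l$ be the maximum of $\psi$ on group $l$, except that $\tau_l=\infty$ for the last group. Put $\tau_0=0$. Applying (5) to group $l$ gives
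$$\tau_l\ge e^{B-2}\tau_{l-1}\ge(2/\theta)\,\tau_{l-1}.\tag{6}$$
Finally, define
$$Q_l(j)=\frac{1-\theta}{1+1/B}\cdot\frac{\theta^{\,l-g(j)}}{\psi(j)}\,\mathbf 1\{g(j)\le l\}.$$
Then $\sum_jQ_l(j)\le1$, and the first factor is at least $1/3$.

A *chain* is a guesser that visits its states in a fixed order. It stays in each for a geometric time that is independent of the outputs, and it never leaves the last. We call a chain *$\gamma$-admissible* if its states split into consecutive stages, one per group, such that:

- stage $l$ has mean duration $\lceil\tau_l\rceil$, the last stage being infinite;
- every state of stage $l$ outputs each $j$ with probability at least $\gamma Q_l(j)$.

**Lemma 1.** *Let $\beta\ge1$, $\gamma\in(0,1]$ and $i=g(j)$. For a $\gamma$-admissible chain, $T(j)\le U+Y$, where $U\ge1$ is stochastically dominated by $G_{\gamma Q_i(j)}$, $Y\ge0$, and*
$$\|Y\|_\beta\le K\big[\tau_{i-1}+\psi(j)\,(\psi(j)/\tau_i)^{1/\beta}\big].$$
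*In particular, $\|T(j)\|_\beta\le K\psi(j)$. The constants depend only on $\beta,\gamma,\theta$.*

*Proof.* Let $D_l$ be the duration of stage $l$. By (3), (6) and Minkowski's inequality, $\|\sum_{l<i}D_l\|_\beta\le K\tau_{i-1}$.

Write $\psi=\psi(j)$. For $l\ge i$, put $q_l=\gamma Q_l(j)\ge\gamma\theta^{l-i}/(3\psi)$. A geometric variable $D$ of mean $b$ satisfies
$$\mathbb E(1-q)^D=\frac{1-q}{1-q+qb}\le\frac1{1+qb}.$$
Multiply this over the states of a finite stage $l\ge i$ and use (6). The stage fails to output $j$ with probability at most
$$\frac1{1+q_l\tau_l}\le\frac3\gamma\,2^{-(l-i)}\frac{\psi}{\tau_i}.$$

Ignore all outputs before stage $i$, and let $U_l$ be the number of steps taken in stage $l$ up to and including the first output of $j$. Given that stages $i,\dots,l-1$ fail, $U_l$ is dominated by $G_{q_l}$. Otherwise it is zero. The stages are independent and $\psi\le\tau_i$, so for $r\ge1$,
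$$\|U_{i+r}\|_\beta\le\Big[\frac\psi{\tau_i}\Big(\frac3\gamma\Big)^r2^{-r(r-1)/2}\Big]^{1/\beta}K\theta^{-r}\psi .$$
The sum over $r$ is at most $K\psi(\psi/\tau_i)^{1/\beta}$. Take $U=U_i$ and $Y=\sum_{l<i}D_l+\sum_{l>i}U_l$. The last assertion follows from $\tau_{i-1}\le\psi\le\tau_i$. ∎

## III. Special Cases and Known Results

### A. Guessing and Tasks Partitioning

The case $M=S=1$ is memoryless guessing. If $S\ge\lceil m/M\rceil$, the guesser can list all the indices, and $C(M,S)=C_\infty$. This is the optimum of ordered tasks partitioning, and for $M=1$ it is Arıkan's optimum.

We use two results of Kumar et al. First, by [1, Prop. 1], every positive function $\xi$ with $\sum_k1/\xi(k)\le\mu$ satisfies
$$\mathbb E[\xi(X)^\rho]\ge(e^{H_\alpha(P)}/\mu)^\rho.\tag{7}$$
Second, their bound for ordered tasks [1, Sec. IV] states, in our notation, that for $M\le m$,
$$R\le\Big(\frac{1+\ln(m/M)}S\Big)^\rho C_\infty.\tag{8}$$

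### B. Allocation of Search Effort

For $v\ge0$, define
$$F(v)=\min\sum_kp_k(1-\lambda_k)^+,\qquad\tilde F(v)=\min\sum_kp_ke^{-\lambda_k},$$
where both minima are over $\lambda_k\ge0$ with $\sum_k\lambda_k\le v$. The function $F$ interpolates $\mathbb P(X>v)$ linearly between integers, so
$$\mathbb P(N\ge t+1)\le F(Mt)\le\mathbb P(N>t).\tag{9}$$

The second problem is Koopman's [9], and it models independent guesses. Put
$$\nu(y)=\#\{k:p_k>y\},\qquad\tilde\nu(y)=\sum_k\ln^+(p_k/y).$$
Its minimizer is $\lambda_k(v)=\ln^+(p_k/y_v)$, where $y_v\in(0,p_1]$ solves $\tilde\nu(y_v)=v$. Hence $\tilde F(v)=\sum_k\min\{p_k,y_v\}$. We also have
$$F(v)=\int_0^\infty(\nu(y)-v)^+dy,\qquad\tilde F(v)=\int_0^\infty(\tilde\nu(y)-v)^+dy.\tag{10}$$
The first identity is the layer-cake formula. The second follows by integration by parts, since $\tilde\nu'(y)=-\nu(y)/y$ almost everywhere.

## IV. Exchanging States for Keys

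**Theorem 1.** *For $\rho,\varepsilon>0$ there is $K=K(\rho,\varepsilon)$ such that, for all $P$, $M$ and $S$,*
$$\big|C(M,S)-\Gamma(1+\rho)R\big|\le\varepsilon R+KC_\infty.$$
*Consequently, $C(M,S)/(R+C_\infty)$ lies between two positive constants depending only on $\rho$.*

*Proof.* *Lower bound:* Let $q(k)$ be the largest probability of output $k$ in any state of the guesser for the key of $k$. We may assume $q(k)>0$, since otherwise the moment is infinite. There are $MS$ states in all, so $\sum_kq(k)\le MS$. By (7), $\mathbb E[q(X)^{-\rho}]\ge R$.

The time $T(k)$ stochastically dominates $G_{q(k)}$. By (3) and (2),
$$\mathbb E[T(X)^\rho]\ge\Gamma(1+\rho)\,\mathbb E\big[(1/q(X)-1)^\rho\big]\ge\frac{\Gamma(1+\rho)}{1+\varepsilon}R-K.$$

*Upper bound:* Take $\sigma=S$ and a $1$-admissible chain with one state per stage. Let $\beta=\max\{1,\rho\}$. Write $U+Y=(U-1)+(1+Y)$ in Lemma 1. Then (2) and (3) give
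$$\mathbb E[T(j)^\rho]\le(1+\varepsilon)\Gamma(1+\rho)\Big(\frac{1+1/B}{1-\theta}\Big)^\rho\psi(j)^\rho+K\big(1+\|Y\|_\beta^\rho\big).\tag{11}$$

Fix $L\ge1$, and call $j$ *interior* if $L\tau_{g(j)-1}\le\psi(j)\le\tau_{g(j)}/L$. We always have $\|Y\|_\beta\le K\psi(j)$. For interior $j$, we have $\|Y\|_\beta\le KL^{-1/\beta}\psi(j)$.

Every other index has $\psi(j)\in[\tau_l/L,L\tau_l]$ for some finite $\tau_l$. By (5), these indices have total weight at most $S(1+2\ln L)/B$. Moreover, by considering which term attains the maximum in $\psi(j)$,
$$\pi_j\psi(j)^\rho\le\frac{R_0}{S\psi(j)}+B^\rho\pi_jj^\rho .$$
Averaging (11) therefore gives
$$C(M,S)\le\Big[(1+\varepsilon)\Gamma(1+\rho)\Big(\frac{1+1/B}{1-\theta}\Big)^\rho+KL^{-\rho/\beta}+K\frac{1+2\ln L}B\Big]R_0+KB^\rho C_\infty,$$
where $K$ depends only on $\rho,\varepsilon,\theta$. Choose $\varepsilon$ and $\theta$ small, then $L$ large, then $B$ large, and apply (4).

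The last assertion follows by taking $\varepsilon=\Gamma(1+\rho)/2$ and using $C(M,S)\ge C_\infty$. ∎

**Remark.** Arıkan's bound $\mathbb E[X^\rho]\le e^{\rho H_\alpha(P)}$ and Theorem 1 show that $C(M,1)$ has order $1+(e^{H_\alpha(P)}/M)^\rho$. By [7, Th. I.1], so does the Bunte–Lapidoth optimum when $M\ge2\log_2m+4$. In this sense, the four entries of the table are the four corners of one problem.

## V. The Independent Guessing Barrier

When $R$ is small compared with $C_\infty$, Theorem 1 leaves a constant factor undetermined. That factor is governed by
$$\Delta(s):=\int_s^\infty\rho t^{\rho-1}\big[\tilde F(Mt)-F(Mt)\big]dt,$$
the excess cost of independent guessing after time $s$. Since $\tilde F\ge F$, the function $\Delta$ is non-negative and non-increasing.

We first show that few states suffice to imitate a schedule of independent guesses. The chain keeps time on a logarithmic scale, as Morris's counter does [14]. It does so accurately only at the scales that contribute to the moment.

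**Lemma 2.** *Let $\Lambda_j(t)$ be non-decreasing functions with $\Lambda_j(0)=0$ and $\sum_j[\Lambda_j(b)-\Lambda_j(a)]\le b-a$ for $0\le a<b$. For $\varepsilon>0$ there is $K_1=K_1(\rho,\varepsilon)\ge1$ such that, for every integer $\sigma\ge1$, some chain with at most $K_1\sigma$ states satisfies, for all $j\ge K_1$,*
$$\mathbb E[T(j)^\rho]\le(1+\varepsilon)\int_0^\infty\rho t^{\rho-1}e^{-\Lambda_j(t)}dt+\varepsilon j^\rho+K_1\psi_0(j)^\rho .$$

*Proof.* Use Section II-A with $\theta=1/2$ and $B=4$. Call $j$ *heavy* if $\psi(j)=4j$. In that case the indices in $(j/2,j]$ have total weight at least $1/8$. Choose one heavy index from each dyadic interval $[2^i,2^{i+1})$ that contains one. The corresponding intervals $(j/2,j]$ cover each index at most twice. Hence the heavy indices meet at most $16\sigma$ dyadic intervals.

Fix $\gamma\in(0,1/2)$, $L\ge1$ and a positive integer $r$. Mark the following integers:

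- zero and all finite sums $\lceil\tau_1\rceil+\dots+\lceil\tau_l\rceil$, which delimit the stages;
- each $\lceil(1+\gamma)^i\rceil$, $i\ge0$, for which $(1+\gamma)^i\in[j/(4L),Lj]$ for some heavy $j$.

There are at most $K(\gamma,L)\sigma$ marks. Put $c=(1-\gamma)^2$. For consecutive marks $a<b$ in stage $l$, use $\min\{r,b-a\}$ states whose mean durations are equal and add up to $b-a$. Let each output $j$ with probability at least
$$\gamma Q_l(j)+(1-\gamma)\frac{\Lambda_j(cb)-\Lambda_j(ca)}{c(b-a)}.\tag{12}$$
These numbers sum to at most $1$ over $j$. After the last mark, add an absorbing state whose output distribution dominates the last $Q_l$. The resulting chain is $\gamma$-admissible.

The time spent between consecutive marks $a<b$ has mean $b-a$ and variance at most $(b-a)^2/r$. Now fix a mark $b>0$. The total time spent before it has mean $b$. The second term of (12), summed over all those steps, has mean $\Lambda_j(cb)/(1-\gamma)$. By independence, each of these two sums has variance at most $1/r$ times its squared mean. Given the durations, the outputs are independent. Chebyshev's inequality therefore gives
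$$\mathbb P\big(T(j)>(1+\gamma)b\big)\le e^{-\Lambda_j(cb)}+\frac2{r\gamma^2}.$$

Let $j\ge4L/\gamma$ be heavy. For every $t\in[j/L,Lj]$, there is a mark in $[t/(1+\gamma)^3,\,t/(1+\gamma)]$. With $c_1=c/(1+\gamma)^3$, we get
$$\mathbb P(T(j)>t)\le e^{-\Lambda_j(c_1t)}+\frac2{r\gamma^2}.$$
In the integral $\mathbb E[T(j)^\rho]=\int_0^\infty\rho t^{\rho-1}\mathbb P(T(j)>t)\,dt$, the range $t<j/L$ contributes at most $(j/L)^\rho$. By Lemma 1, the range $t>Lj$ contributes at most $\mathbb E[T(j)^{1+\rho}]/(Lj)\le K(\rho,\gamma)j^\rho/L$. Hence
$$\mathbb E[T(j)^\rho]\le c_1^{-\rho}\int_0^\infty\rho t^{\rho-1}e^{-\Lambda_j(t)}dt+\Big[L^{-\rho}+\frac{K(\rho,\gamma)}L+\frac{2L^\rho}{r\gamma^2}\Big]j^\rho.$$
Choose $\gamma$ small, then $L$ large, then $r$ large.

If $j$ is not heavy, then $\psi(j)=\psi_0(j)$, and Lemma 1 gives the bound directly. ∎

The lower bound in the next theorem has to cover guessers whose transitions depend on their outputs, since such guessers can avoid some repetitions. We handle them by representing a Markov chain by stacks of cards, as in [15].

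**Theorem 2.** *For $\rho>0$ and $\varepsilon\in(0,1)$ there is $K=K(\rho,\varepsilon)$ such that the following hold for all $P$ and $M$.*

*(a) For every $S$,*
$$C(M,S)\ge(1-\varepsilon)\big[C_\infty+\Delta(KS)\big].$$

*(b) For every $S\ge K$,*
$$C(M,S)\le(1+\varepsilon)\big[C_\infty+\Delta(S/K)\big]+KR.$$

*Proof.* *Part (a):* Fix a scheme, $\eta\in(0,1/2)$ and $w_0\ge1$. Put $s=w_0S$, take $t\ge s$, and let $v=Mt$.

Give each of the $MS$ states an independent stack of i.i.d. cards. A card shows an output and a next state, drawn from that state's kernel. Run all $M$ guessers for $\lfloor t\rfloor$ steps, with each step using the top unused card of the current state. The cards used are the first $a_i$ of each stack $i$, for some random vector $a$ with $\sum_ia_i=M\lfloor t\rfloor$. The number of possible vectors is at most
$$\binom{M\lfloor t\rfloor+MS}{MS}\le\big(e(1+t/S)\big)^{MS}.$$

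For a deterministic vector $a$, let $U(a)$ be the total probability of the tasks $k>\eta v$ that appear on none of the corresponding cards. Then
$$\mathbb P(T(X)>t)\ge\mathbb E\min_aU(a).$$
Let $p_*=p_{\lfloor\eta v\rfloor+1}$, with $p_k=0$ for $k>m$. Changing one card changes $U(a)$ by at most $p_*$. By the bounded differences inequality, $U(a)-\mathbb EU(a)$ is sub-Gaussian with variance factor $vp_*^2/4$. The expected maximum of $D$ centred sub-Gaussian variables with variance factor $b$ is at most $\sqrt{2b\ln D}$ (see [16] for both facts). Hence
$$\mathbb E\min_aU(a)\ge\min_a\mathbb EU(a)-p_*v\sqrt{\frac{\ln(e(1+t/S))}{2t/S}}.\tag{13}$$

Fix $a$, and let $W_i(k)$ be the probability that a card of stack $i$ shows $k$. For $k>\eta v$, put
$$\lambda_k=\frac1{1-\eta}\sum_ia_iW_i(k).$$
At most $MS/\eta$ tasks have $\max_iW_i(k)>\eta$. Every other task $k>\eta v$ is missed with probability $\prod_i(1-W_i(k))^{a_i}\ge e^{-\lambda_k}$. Thus
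$$\mathbb EU(a)\ge\sum_{k>\eta v}p_ke^{-\lambda_k}-p_*MS/\eta.$$

For $k\le\eta v$, put $\lambda_k=(1+\rho)\ln(v/k)$. Then $\sum_k\lambda_k\le cv$, where
$$c=\frac1{1-\eta}+(1+\rho)\,\eta\ln\frac e\eta .$$
The definition of $\tilde F$ and (13) now give
$$\mathbb P(T(X)>t)\ge\tilde F(cv)-\sum_{k\le\eta v}p_k(k/v)^{1+\rho}-\delta vp_*,\tag{14}$$
where
$$\delta=\sup_{w\ge w_0}\Big[\frac1{\eta w}+\sqrt{\frac{\ln(e(1+w))}{2w}}\Big].$$

Integrate the two error terms over $(0,\infty)$ against $\rho t^{\rho-1}dt=M^{-\rho}\rho v^{\rho-1}dv$. The first gives $\rho\eta\sum_kp_k(k/M)^\rho\le\rho\eta C_\infty$. The second gives at most $\delta\rho\eta^{-1-\rho}C_\infty$.

Put $c'=c+1/w_0$. For $t\ge s$, (9) gives $F(cMt)\ge\mathbb P(N>c't)$. For $t<s$, (1) gives $\mathbb P(T(X)>t)\ge\mathbb P(N>c't)$. Write $\tilde F=F+(\tilde F-F)$ in (14) and integrate over both ranges to obtain
$$\mathbb E[T(X)^\rho]\ge(c')^{-\rho}C_\infty+c^{-\rho}\Delta(cs)-\rho\big(\eta+\delta\eta^{-1-\rho}\big)C_\infty.$$
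Choosing $\eta$ small and then $w_0$ large proves (a).

*Part (b):* Let $\lambda_k(v)$ be Koopman's allocation. For $v<v'$, the increment
$$\lambda_k(v')-\lambda_k(v)=\int_{y_{v'}}^{y_v}\mathbf 1\{p_k>y\}\frac{dy}y$$
is non-negative and non-increasing in $k$. Put $\Lambda_1=0$, and $\Lambda_j(t)=\lambda_{(j-1)M+1}(Mt)$ for $j\ge2$. An increment of $\Lambda_j$ is at most the average of the corresponding increments over the $M$ tasks of index $j-1$. Hence Lemma 2 applies. Monotonicity in $k$ also gives
$$\sum_{j\ge2}\pi_je^{-\Lambda_j(t)}\le\tilde F(Mt).\tag{15}$$

Let $K_0$ be the constant in (2). Summing over powers of two, we have
$$\sum_{J=1,2,4,\dots}J^\rho\,\mathbb P(N>J)\le\frac{C_\infty}{1-2^{-\rho}}.$$
So there is $K_2=K_2(\rho,\varepsilon)\ge8$ such that, whenever $S\ge K_1K_2$, some power of two $J\in[S/K_2,S/2]$ satisfies $K_0J^\rho\,\mathbb P(N>J)\le\varepsilon C_\infty$.

Use $J$ states to list the indices $1,\dots,J$. Then run the chain of Lemma 2 with $\sigma=\lfloor S/(2K_1)\rfloor\ge S/(4K_1)$. This uses at most $S$ states. By (2), Lemma 2 and (15),
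$$C(M,S)\le(1+\varepsilon)^2\Big[\mathbb E\min\{N,J\}^\rho+\int_J^\infty\rho t^{\rho-1}\tilde F(Mt)\,dt\Big]+3\varepsilon C_\infty+KR_0.$$
By (9), the bracket is at most $C_\infty+\Delta(J)\le C_\infty+\Delta(S/K_2)$. By (4), the last term is at most $KR+\varepsilon$ once $S$ exceeds a constant. Replacing $\varepsilon$ by $\varepsilon/7$ completes the proof. ∎

To evaluate $\Delta$, we express it through the escort measure. Let $\imath(k)=-\ln P^{(\alpha)}(k)$ and $X'\sim P^{(\alpha)}$. Let $E_1,E_2$ be standard exponential variables, independent of each other and of $X'$. Write $f$ for the density of $\imath(X')+E_1$, and $\tilde f$ for that of $\imath(X')+E_1+E_2$. Put
$$\chi(w)=\rho(1+\rho)\int_w^\infty v^{\rho-1}(1-v)^+dv.$$
This function is continuous and non-increasing, with $\chi(0)=1$ and $\chi(w)=0$ for $w\ge1$.

**Lemma 3.** *For $s\ge0$,*
$$\int_s^\infty\rho t^{\rho-1}F(Mt)\,dt=\Big(\frac{e^{H_\alpha(P)}}M\Big)^\rho\int_{f>0}f(u)^{1+\rho}\,\chi\Big(\frac{Ms\,e^{-u}}{f(u)}\Big)du.$$
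*The same holds with $F$ and $f$ replaced by $\tilde F$ and $(1+\rho)\tilde f$.*

*Proof.* By (10), the left side equals
$$\frac{M^{-\rho}}{1+\rho}\int_{\nu>0}\nu(y)^{1+\rho}\,\chi\big(Ms/\nu(y)\big)\,dy.$$
Substitute $y=e^{\rho H_\alpha(P)-(1+\rho)u}$. Since $p_k=e^{\rho H_\alpha(P)-(1+\rho)\imath(k)}$, we have $\nu(y)=\#\{k:\imath(k)<u\}=e^uf(u)$ almost everywhere. Likewise,
$$\tilde\nu(y)=(1+\rho)\sum_k(u-\imath(k))^+=(1+\rho)e^u\tilde f(u).\qquad∎$$

**Corollary 1.** *Fix $\rho>0$, and let $m,M,S$ vary so that $MS/m\to0$ and $S/\ln(m/M)\to\infty$. Then, with the supremum over distributions on $m$ letters,*
$$\sup_P\frac{C(M,S)}{C_\infty}\to(1+\rho)^{1+\rho}.$$

*Proof.* Convolution with a probability density does not increase the $L^{1+\rho}$ norm, so $\int\tilde f^{1+\rho}\le\int f^{1+\rho}$. Lemma 3 and (9) then give $\Delta(0)\le[(1+\rho)^{1+\rho}-1]C_\infty$. The upper bound follows from Theorem 2(b) and (8).

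For the lower bound, take $p_k=\max\{k,MS\}^{-1-\rho}$. We omit the normalization, which cancels in the ratio. Then $M^\rho C_\infty\sim\ln(m/(MS))$. As $w/(MS)$ and $m/w$ tend to infinity, the level $y=w^{-1-\rho}$ satisfies
$$\tilde\nu(y)\sim(1+\rho)w,\qquad\sum_k\min\{p_k,y\}\sim(1+1/\rho)\,w^{-\rho}.$$
Hence $\tilde F(v)\sim(1+\rho)^{1+\rho}v^{-\rho}/\rho$ for $MS\ll v\ll m$, while $F(v)\sim v^{-\rho}/\rho$. Integrating over this range gives, for every fixed $K$,
$$\liminf\frac{\Delta(KS)}{C_\infty}\ge(1+\rho)^{1+\rho}-1.$$
Now apply Theorem 2(a). ∎

## VI. Sequences of Tasks

Let $P$ be non-uniform, and let the source be its $n$-fold product. Write $C_n(M,S)$ and $C_{n,\infty}$ for the corresponding optima. Put
$$h=\mathbb E[\imath(X')]=H(P^{(\alpha)}),\qquad V=\operatorname{Var}[\imath(X')]>0.$$
Let $d$ be the largest positive number such that every difference $\imath(k)-\imath(k')$ lies in $d\mathbb Z$. If there is none, the source is *non-lattice* and we put $d=0$. Define $\kappa=(1+\rho)^{1+\rho}$ if $d=0$, and otherwise
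$$\kappa=(1+\rho)^{1+\rho}\;\frac{\int_0^d\big(w+\frac d{e^d-1}\big)^{1+\rho}e^{-(1+\rho)w}\,dw}{\int_0^de^{-(1+\rho)w}\,dw}.$$
Under the weight $e^{-(1+\rho)w}$ on $[0,d]$, the mean of $w$ is $\frac1{1+\rho}-\frac d{e^{(1+\rho)d}-1}$. So the mean of $w+\frac d{e^d-1}$ exceeds $\frac1{1+\rho}$, and Jensen's inequality gives $\kappa>1$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

**Theorem 3.** *Let $\rho>0$, let $P$ be non-uniform, and suppose that $\limsup_n\frac1n\ln M_n<H_\alpha(P)$. Put*
$$z_n=\frac{\ln(M_nS_n)-nh}{\sqrt{nV}}.$$

*(a) If $S_n/\sqrt n\to0$, then*
$$C_n(M_n,S_n)\sim\Gamma(1+\rho)\Big(\frac{e^{nH_\alpha(P)}}{M_nS_n}\Big)^\rho .$$

*(b) If $S_n/\sqrt n\to\infty$ and $z_n\to z\in[-\infty,\infty]$, then*
$$\frac{C_n(M_n,S_n)}{C_{n,\infty}}\to1+(\kappa-1)\,\Phi\big(-z\sqrt{1+\rho}\big).$$

*(c) The ratio $C_n(M_n,S_n)/C_{n,\infty}$ is bounded if and only if $\liminf_nS_n/\sqrt n>0$. It tends to $1$ if and only if $z_n\to\infty$.*

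*Proof.* For the product source, the escort information is a sum $I_n$ of $n$ independent copies of $\imath(X')$. Put $\omega_n=\sqrt{nV}$ and $x=(u-nh)/\omega_n$. We use the local limit theorems of Stone [17] and Gnedenko [18].

- If $d=0$, then for each $\delta>0$ we have $\omega_n\mathbb P(u<I_n\le u+\delta)=\delta\varphi(x)+o(1)$, uniformly in $u$.
- If $d>0$ and $u_n$ is a possible value of $I_n$, then $\omega_n\mathbb P(I_n=u)=d\,\varphi(x)+o(1)$, uniformly in $u\in u_n+d\mathbb Z$.

The densities $f_n$ and $\tilde f_n$ of Lemma 3 are the convolutions of the law of $I_n$ with $e^{-w}$ and $we^{-w}$ on $w\ge0$. Both kernels are directly Riemann integrable. Therefore, uniformly in $u$,
$$\omega_nf_n(u)=\varphi(x)\,a(u-u_n)+o(1),\qquad\omega_n\tilde f_n(u)=\varphi(x)\,\tilde a(u-u_n)+o(1).\tag{16}$$
Here $a=\tilde a=1$ and $u_n=0$ if $d=0$. If $d>0$, summing the kernels over the lattice shows that $a$ and $\tilde a$ have period $d$, with
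$$a(w)=\frac{d\,e^{-w}}{1-e^{-d}},\qquad\tilde a(w)=a(w)\Big(w+\frac d{e^d-1}\Big)\qquad(0\le w<d).$$
Write $\langle\cdot\rangle$ for the average over a period. Then $\kappa=(1+\rho)^{1+\rho}\langle\tilde a^{1+\rho}\rangle/\langle a^{1+\rho}\rangle$.

Let $s_n\ge0$ satisfy $(\ln(M_ns_n)-nh)/\omega_n\to z$, where $s_n=0$ corresponds to $z=-\infty$. We claim that
$$\omega_n^\rho\int f_n(u)^{1+\rho}\,\chi\Big(\frac{M_ns_ne^{-u}}{f_n(u)}\Big)du\to\langle a^{1+\rho}\rangle\int_z^\infty\varphi(x)^{1+\rho}dx.\tag{17}$$
Since $\omega_nf_n$ is bounded, Chebyshev's inequality shows that the region $|x|>L$ contributes $O(L^{-2})$. On $|x|\le L$, (16) gives $\ln f_n=O(\ln n)$. The factor $\chi$ therefore tends to $1$ for $x>z$ and to $0$ for $x<z$. The periodic factor has period $d/\omega_n$ in $x$, so it may be replaced by its average. Letting $L\to\infty$ proves (17).

The same argument for $(1+\rho)\tilde f_n$ gives $\kappa$ times the limit in (17). Also,
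$$\int_z^\infty\varphi^{1+\rho}=(2\pi)^{-\rho/2}(1+\rho)^{-1/2}\,\Phi\big(-z\sqrt{1+\rho}\big).$$

By (9), the integral $\int_0^\infty\rho t^{\rho-1}F(M_nt)\,dt$ lies between $\mathbb E[(N-1)^\rho]$ and $\mathbb E[N^\rho]$. It diverges, by Lemma 3, (17) and the assumption on $M_n$. By (2), it is therefore asymptotic to $C_{n,\infty}$. We conclude that
$$C_{n,\infty}\sim\frac{\langle a^{1+\rho}\rangle}{\sqrt{1+\rho}}\Big(\frac{e^{nH_\alpha(P)}}{M_n\sqrt{2\pi nV}}\Big)^\rho,\qquad\frac{\Delta(s_n)}{C_{n,\infty}}\to(\kappa-1)\,\Phi\big(-z\sqrt{1+\rho}\big).\tag{18}$$
In particular, $R/C_{n,\infty}$ has order $(\sqrt n/S_n)^\rho$.

*Part (a):* Here $C_{n,\infty}=o(R)$, and Theorem 1 applies.

*Part (b):* Here $R=o(C_{n,\infty})$. For fixed $K$, the choices $s_n=KS_n$ and $s_n=S_n/K$ give the same $z$. Apply Theorem 2 and (18), and let $\varepsilon\to0$.

*Part (c):* The first assertion follows from Theorem 1 and the order of $R/C_{n,\infty}$.

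For the second, note that $h-H_\alpha(P)=D(P^{(\alpha)}\|P)/\rho>0$, where $D$ is relative entropy. If $z_n\to\infty$, then $S_n$ grows exponentially, and (b) gives the limit $1$. Otherwise, some subsequence has $z_n\to z<\infty$. Theorem 2(a) holds for every $S$, so by (18) and $\kappa>1$, the lower limit of the ratio along this subsequence exceeds $1$. ∎

**Remark.** For $\rho=1$, integration gives $\kappa=2+2d/\sinh d$. Consider guessing $n$ i.i.d. Bernoulli$(1/5)$ bits with one key. The escort measure is Bernoulli$(1/3)$, and $d=\ln2$. Asymptotically:

- each bit of memory halves the expected number of guesses, up to about $\frac12\log_2n$ bits;
- beyond that, the expectation stays at $2+\frac83\ln2\approx3.85$ times Arıkan's optimum;
- it reaches the optimum only at about $0.918\,n$ bits, although the Rényi entropy is about $0.848\,n$ bits.

The strings that dominate the $\rho$th guessing moment are known to have rank $e^{nh+o(n)}$ (see, e.g., [19]). Theorem 3 shows that, to first order in the exponent, an asymptotically optimal one-key guesser needs as many states as this rank.

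## VII. Summary and Concluding Remarks

We added memory to the framework of [1] and found that it plays three successive roles. A small number of states multiplies the effective number of keys. More states serve as a clock, which permits the best independent search and essentially nothing better. The remaining constant factor is removed only when the guesser can list the tasks that dominate the moment. For non-uniform i.i.d. sources with key rate below $H_\alpha(P)$, the transitions occur at $S\asymp\sqrt n$ and at $\ln(MS)=nH(P^{(\alpha)})+O(\sqrt n)$.

Two questions remain. (a) *The first transition:* when $S_n/\sqrt n$ tends to a positive finite limit, we determine the optimum only up to a constant factor. (b) *Bounded precision:* our lower bounds allow arbitrary kernels, but our constructions use very small transition probabilities. We do not know how the upper bounds change if those probabilities must stay bounded away from zero.
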